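# An Elementary Proof of the Asymptotic Validity of the Asymptotic Parallel Selection Procedure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo, Hong, Nelson, and Wu (2015) showed that their asymptotic parallel selection (APS) procedure attains its nominal probability of correct selection as the indifference-zone parameter $\delta$ tends to zero. Their proof uses a functional limit theorem for a studentized process, convergence of that process at an exit time, and Fabian's formula for Brownian motion. We give a short discrete-time proof that needs only the strong law of large numbers, the ordinary central limit theorem, and Kolmogorov's inequality. As in the original analysis, the numbers of alternatives and processors are fixed, and the observations are independent, with fixed centered distributions of finite variance. The proof also shows that the guarantee holds uniformly in $\delta$ as the first-stage sample size $n_0$ tends to infinity, so the original condition $\delta^2n_0\to0$ is unnecessary.

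*Keywords*: ranking and selection; parallel computing; asymptotic validity; Gaussian coupling.

## 1. Introduction

A fully sequential ranking-and-selection (R&S) procedure samples a finite set of simulated alternatives and discards each one once it falls far enough behind a competitor. When the replications run in parallel, they need not finish in the order in which they start. A replication's running time may depend on its output, so the observations available at a comparison need not be independent and identically distributed (i.i.d.). The asymptotic parallel selection (APS) procedure of Luo et al. (2015) nevertheless uses all of them. The main theorem of that paper states that its probability of correct selection (PCS) is asymptotically at least the nominal level.

The original proof has four parts. It shows that a studentized difference of sample means converges to Brownian motion in the Skorohod space. It transfers this convergence to the exit time from a random region, following Kim et al. (2005). It evaluates the limiting error probability by a result of Fabian (1974). Finally, it passes from the slippage configuration to general means. *The purpose of this paper is to prove the same theorem without Brownian motion, weak convergence of processes, or convergence of stopping times.*

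The idea is that the theorem asks only for an inequality, so we can afford to give up a small fraction of the difference in means. We compare the procedure with a Gaussian random walk whose drift is slightly smaller than $\delta$. The drift given up absorbs the errors caused by unfinished replications, estimated variances, and nonnormality. Outside an event of small probability, a wrong elimination then forces the Gaussian walk to make the same mistake. The probability of that mistake is bounded by a short likelihood-ratio calculation.

Three lines of earlier work bear on this paper. The first concerns the validity of sequential R&S procedures under the indifference-zone (IZ) formulation of Bechhofer (1954); see Hong et al. (2021) for a review. Kim and Nelson (2006) and Toscano-Palmerin and Frazier (2015) prove asymptotic validity of other procedures, also through functional limit theorems. For APS, we know of no earlier proof other than that of Luo et al. (2015).

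The second supplies our tools, none of which is new. Lemma 1 is a discrete-time form of the likelihood-ratio analysis (Wald 1947) of the triangular test of Anderson (1960); see Lawing and David (1966), Fabian (1974), and Lorden (1976). Lemma 2 rests on an estimate of the largest observation that Luo et al. (2015) also use. Lemma 3 combines the mean-square form of the central limit theorem (Mallows 1972, Bickel and Freedman 1981) with quantile coupling of block sums, a classical route to invariance principles (Major 1978, Simons and Stout 1978). We prove all three lemmas in full.

The third studies sequential tests as the initial sample size grows. This regime goes back to Robbins and Siegmund (1970). Bibaut et al. (2022) analyze it for delayed-start tests by coupling with Brownian motion, and Cho and Kallus (2026) use it for best-arm identification. Those papers treat different stopping rules.

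We make two contributions. First, we arrange these tools into a self-contained proof that treats all mean configurations at once. Second, we show that, for fixed numbers of alternatives and processors and fixed centered distributions of finite variance, a large $n_0$ alone secures the guarantee up to any given tolerance, whatever the value of $\delta$.

Section 2 describes the procedure and states the theorem, §3 proves it, and §4 concludes.

## 2. The Procedure and Its Guarantee

There are $k\ge2$ alternatives and $m\ge1$ processors that run simulations. The $l$th replication of alternative $i$, in the order of submission, has output
$$X_{il}=\mu_i+\xi_{il}.$$
The noise variables $\xi_{il}$ are mutually independent. For each $i$, they have a common distribution with mean zero and variance $\sigma_i^2<\infty$. The means may change with $\delta$, while the noise distributions stay fixed. This is also the setting of Luo et al. (2015), whose proof applies the strong law and Donsker's theorem to fixed sequences (see also Remark 3).

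Replication times are positive and finite almost surely (a.s.). They may depend on the outputs and on one another in any way. We write $x^+=\max\{x,0\}$.

**Procedure 1 (APS Procedure of Luo et al. 2015).**

*Step 0. Setup.* Choose $1/k<1-\alpha<1$, $\delta>0$, and $n_0\ge2$. Put $a=-\log[2\alpha/(k-1)]$, which is positive, and $I=\{1,\dots,k\}$.

*Step 1. Sampling.* Queue the jobs in cycles. Each cycle holds one replication of every alternative in $I$, followed by a phantom job of zero duration. A free processor takes the job at the head of the queue. Stage $r$ occurs when the $r$th phantom job finishes.

*Step 2. Elimination.* At stage $r\ge n_0$, let $N_{ir}$, $\bar Y_{ir}$, and $S_{ir}^2$ be the number, sample mean, and sample variance of the completed observations of alternative $i$. Compare every two alternatives $i,j$ that are in $I$ at the start of the stage and have $N_{ir},N_{jr}\ge n_0$. Alternative $j$ eliminates $i$ if
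$$\bar Y_{ir}-\bar Y_{jr}<-\Big(\frac{a\,v_{ij,r}}{\delta}-\frac\delta2\Big)^+,\qquad\text{where } v_{ij,r}=\frac{S_{ir}^2}{N_{ir}}+\frac{S_{jr}^2}{N_{jr}}. \tag{1}$$
Remove the eliminated alternatives from $I$ and from the queue.

*Step 3. Stopping Rule.* When $|I|=1$, stop and select the remaining alternative.

**Remark 1.** Inequality (1) is the original elimination rule divided by $\tau_{ij,r}=1/v_{ij,r}$. In this form it also makes sense when both sample variances vanish.

We need little information about the queue. Until the procedure stops, each stage is reached in finite time. At stage $r$, all jobs in the first $r$ cycles have started, and at most $m$ of them are still running. No later replication has finished, because replication times are positive. Hence, for every surviving alternative $i$, the set $C_{ir}$ of indices of its completed replications satisfies
$$C_{ir}\subseteq\{1,\dots,r\},\qquad N_{ir}=|C_{ir}|\ge r-m. \tag{2}$$
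In particular, all surviving pairs are compared at every stage $r\ge n_0+m$.

Let PCS denote the probability that the procedure stops and selects alternative 1.

**Theorem 1.** *Under the assumptions of this section, for every $\varepsilon>0$ there is an integer $n^*$, depending only on $\varepsilon,\alpha,k,m$ and the noise distributions, such that*
$$\mathrm{PCS}\ge1-\alpha-\varepsilon$$
*whenever $n_0\ge n^*$, $\delta>0$, and $\mu_1-\delta\ge\mu_2\ge\dots\ge\mu_k$. In particular, if the means satisfy these inequalities and $n_0=n_0(\delta)\to\infty$ as $\delta\to0$, then*
$$\liminf_{\delta\to0}\mathrm{PCS}\ge1-\alpha.$$

The last assertion is Theorem 1 of Luo et al. (2015) without the hypothesis $\delta^2n_0\to0$.

## 3. Proof of the Theorem

Besides the strong law and the central limit theorem for i.i.d. variables, we use Kolmogorov's inequality (see, e.g., Durrett 2004): if $T_1,\dots,T_n$ are the partial sums of independent mean-zero random variables, then $\mathbb P\{\max_{q\le n}|T_q|\ge z\}\le\mathrm{Var}(T_n)/z^2$ for all $z>0$.

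### 3.1. Gaussian Walk Construction

A *Gaussian walk* on a set $\mathcal S$ of positive integers is a process $(G_s)_{s\in\mathcal S}$ with independent centered normal increments and $G_s\sim N(0,s)$. The threshold in (1) that corresponds to the variance $1/s$ is
$$h(s)=\Big(\frac{a}{\delta s}-\frac\delta2\Big)^+,\qquad\text{and it satisfies}\qquad \delta s\,h(s)+\frac{\delta^2s}{2}\ge a. \tag{3}$$

The first lemma bounds the error probability for Gaussian data.

**Lemma 1 (Error Probability of a Gaussian Walk).** *Let $G$ be a Gaussian walk on a deterministic set $\mathcal S$, let $0<\theta\le1$, and put $M_s=\theta\delta+G_s/s$. With probability at most $\frac12e^{-a\theta^2}$, there is an $s\in\mathcal S$ such that*
$$M_s<-h(s)\quad\text{and}\quad M_t\le h(t)\ \text{ for all } t\in\mathcal S \text{ with } t<s. \tag{4}$$

*Proof of Lemma 1.* Taking the smallest such $s$, we see that the event is the disjoint union of
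$$B_s=\{M_s<-h(s),\ |M_t|\le h(t)\text{ for all }t\in\mathcal S\text{ with }t<s\},\qquad s\in\mathcal S.$$
Let $\mathbb P_0$ be the law of $M$ when $\theta$ is replaced by zero. The reflection $M\mapsto-M$ preserves $\mathbb P_0$ and maps $\bigcup_sB_s$ to a disjoint event, namely a first exit upward. Thus $\sum_s\mathbb P_0(B_s)\le\frac12$.

The process $sM_s$ is a Gaussian walk with drift $\theta\delta$ added. Its likelihood ratio up to time $s$ with respect to $\mathbb P_0$ is therefore $\exp(\theta\delta sM_s-\theta^2\delta^2s/2)$. On $B_s$, since $\theta\ge\theta^2$ and $h\ge0$, the exponent is at most
$$-\theta^2\big[\delta s\,h(s)+\delta^2s/2\big]\le-a\theta^2,$$
by (3). Hence $\mathbb P(B_s)\le e^{-a\theta^2}\mathbb P_0(B_s)$, and summing over $s$ completes the proof. ∎

The second lemma says that a bounded number of missing observations is harmless, however they are chosen.

**Lemma 2 (Missing Observations).** *Let $\xi_1,\xi_2,\dots$ be i.i.d. with mean zero and variance $\sigma^2<\infty$, and fix an integer $c\ge0$. Write $\bar\xi(C)$ and $S^2(C)$ for the sample mean and sample variance of $(\xi_l)_{l\in C}$. Then a.s., as $s\to\infty$,*
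$$\bar\xi(C)=\frac1s\sum_{l=1}^s\xi_l+o(s^{-1/2})\quad\text{and}\quad S^2(C)=\sigma^2+o(1),$$
*uniformly over all $C\subseteq\{1,\dots,s\}$ with $|C|\ge s-c$.*

*Proof of Lemma 2.* By the strong law, $s^{-1}\sum_{l\le s}\xi_l^2\to\sigma^2$ a.s. Taking differences gives $\xi_s^2/s\to0$, and hence $\max_{l\le s}\xi_l^2=o(s)$.

Deleting at most $c$ entries from a list of $s>c$ numbers in $[-K,K]$ changes its average by at most $2cK/s$. Applied to the $\xi_l$, with $K=o(\sqrt s)$, this gives the first claim. Applied to the $\xi_l^2$, with $K=o(s)$, it shows that their average over $C$ tends to $\sigma^2$. Since $\bar\xi(C)\to0$, the second claim follows. ∎

The third lemma places a Gaussian walk next to a general one.

**Lemma 3 (Coupling With a Gaussian Walk).** *Let $W_s$ be the partial sums of i.i.d. variables with mean zero and variance one, and let $\rho>0$. There are an integer $b\ge1$ and, on an enlarged probability space, a Gaussian walk $G$ on $b\mathbb N=\{b,2b,\dots\}$ such that, for all $u,x>0$,*
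$$\mathbb P\{|W_s-G_s|>xs\text{ for some }s\in b\mathbb N\text{ with }s\ge u\}\le\frac{4\rho}{ux^2}.$$

*Proof of Lemma 3.* Let $Q_b$ and $Q$ be the quantile functions of $W_b/\sqrt b$ and of $N(0,1)$. The central limit theorem gives $Q_b\to Q$ pointwise on $(0,1)$. Since $\int Q_b^2=\int Q^2=1$, Fatou's lemma yields
$$\limsup_{b\to\infty}\int(Q_b-Q)^2=4-\liminf_{b\to\infty}\int(Q_b+Q)^2\le0.$$
Fix $b$ with $\int(Q_b-Q)^2\le\rho$. For $U$ uniform on $(0,1)$, the pair $\sqrt b\,(Q_b(U),Q(U))$ couples the law of $W_b$ with $N(0,b)$, with mean-square difference at most $\rho b$.

Take each block sum $W_{qb}-W_{(q-1)b}$ as the first coordinate of such a pair. Draw the second coordinate from its conditional distribution, using fresh randomness for each block, and call it $G_{qb}-G_{(q-1)b}$, with $G_0=0$. The pairs are i.i.d. Hence $G$ is a Gaussian walk, and $W-G$ has independent mean-zero increments on $b\mathbb N$, with $\mathrm{Var}(W_s-G_s)\le\rho s$. Kolmogorov's inequality on each range $2^qu\le s<2^{q+1}u$ bounds the probability in the lemma by
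$$\sum_{q\ge0}\frac{\rho\,2^{q+1}u}{(2^qux)^2}=\frac{4\rho}{ux^2}.\qquad∎$$

### 3.2. The Error Bound

*Proof of Theorem 1.* Let $E_j$ be the event that alternative $j$ eliminates alternative 1. Almost surely, alternatives 1 and $j$ do not both survive forever. If they did, then (2), Lemma 2, and the strong law would give $\bar Y_{jr}-\bar Y_{1r}\to\mu_j-\mu_1<0$ and $v_{1j,r}\to0$, so 1 would eventually eliminate $j$. Therefore,
$$1-\mathrm{PCS}\le\sum_{j=2}^k\mathbb P(E_j). \tag{5}$$

Fix $j\ge2$. If $\sigma_1=\sigma_j=0$, then $\mathbb P(E_j)=0$. Otherwise, since (1) is unchanged when the observations and $\delta$ are rescaled together, we may assume $\sigma_1^2+\sigma_j^2=1$. Put
$$W_s=\sum_{l=1}^s(\xi_{1l}-\xi_{jl}),\qquad D_r=\bar Y_{1r}-\bar Y_{jr},\qquad H_r=\Big(\frac{a\,v_{1j,r}}\delta-\frac\delta2\Big)^+.$$
On $E_j$, let $R\ge n_0$ be the stage at which $j$ eliminates 1. Alternative 1 did not eliminate $j$ earlier, so
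$$D_R+H_R<0\qquad\text{and}\qquad D_r-H_r\le0\quad\text{for } n_0+m\le r<R. \tag{6}$$

Fix $\eta\in(0,\frac12)$ with $\eta^2\le a/2$, and take $b$ and $G$ from Lemma 3 with $\rho=\eta^4$. Set $c=b+2m$ and $\kappa=\eta^2/(1+a)$, and suppose that $n_0\ge c+2$. Let $A_j$ be the event that
$$\Big|\bar\xi_1(C)-\bar\xi_j(C')-\frac{W_s}s\Big|\le\frac{\kappa}{\sqrt s}\qquad\text{and}\qquad\Big|\frac{S_1^2(C)}{|C|}+\frac{S_j^2(C')}{|C'|}-\frac1s\Big|\le\frac\kappa s$$
for all $s\ge n_0$ and all $C,C'\subseteq\{1,\dots,s\}$ with at least $s-c$ elements each. This event does not involve $\delta$, the means, or the replication times. By Lemma 2, $\mathbb P(A_j)\to1$ as $n_0\to\infty$.

Suppose that 1 and $j$ are compared at stage $r$, and let $r\le s\le r+b+m$. By (2), $C_{1r}$ and $C_{jr}$ are admissible choices of $C$ and $C'$. On $A_j$, we therefore have $D_r\ge\delta+W_s/s-\kappa/\sqrt s$ and $|H_r-h(s)|\le a\kappa/(\delta s)$. Thus, for either choice of sign,
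$$D_r\pm H_r\ \ge\ \delta+\frac{W_s}s\pm h(s)-\kappa\Big(\frac1{\sqrt s}+\frac a{\delta s}\Big). \tag{7}$$
We now split $E_j\cap A_j$ according to whether $R$ exceeds $u=\eta/\delta^2$.

*Early elimination: $R\le u$.* Take $r=s=R$ and the plus sign in (7), and multiply by $\delta R$. Using (6), (3), and $\delta\sqrt R\le1$, we obtain
$$0>\delta W_R+a-\kappa(1+a)\ge\delta W_R+a/2.$$
Hence $\max_{s\le u}|W_s|>a/(2\delta)$. By Kolmogorov's inequality, this has probability at most $4\delta^2u/a^2=4\eta/a^2$.

*Late elimination: $R>u$.* Let $\mathcal S$ be the set of multiples of $b$ that are at least $\max\{u,n_0+m\}$. For $s\in\mathcal S$, the last term in (7) satisfies
$$\kappa\Big(\frac1{\sqrt s}+\frac a{\delta s}\Big)\le\frac{\kappa(1+a)\delta}{\eta}=\eta\delta.$$
By Lemma 3 with $x=\eta\delta$, outside an event of probability at most $4\eta$, we also have $W_s/s\ge G_s/s-\eta\delta$ for all $s\in\mathcal S$. Put $M_s=(1-2\eta)\delta+G_s/s$. Outside that event, (7) gives
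$$D_r\pm H_r\ge M_s\pm h(s)\qquad\text{for } s\in\mathcal S \text{ with } r\le s\le r+b+m. \tag{8}$$

Let $s$ be the first point of $\mathcal S$ with $s\ge R$. Since $R+m\ge\max\{u,n_0+m\}$, we have $s\le R+b+m$. Then (8) with $r=R$ and the plus sign, together with (6), gives $M_s<-h(s)$. Each earlier point $t\in\mathcal S$ satisfies $n_0+m\le t<R$, so (8) and (6) give $M_t-h(t)\le D_t-H_t\le0$. This is the event (4) with $\theta=1-2\eta$, whose probability is bounded in Lemma 1.

Combining the two cases yields
$$\mathbb P(E_j)\le\frac12e^{-a(1-2\eta)^2}+4\eta+\frac{4\eta}{a^2}+\mathbb P(A_j^c). \tag{9}$$
The right-hand side does not depend on $\delta$, the means, or the replication times. As $\eta\to0$, the sum of its first three terms tends to $\frac12e^{-a}=\alpha/(k-1)$. Choose $\eta$ so that this sum is at most $(\alpha+\varepsilon/2)/(k-1)$. Then choose $n^*$ so that, for every $j$ and every $n_0\ge n^*$, we have $n_0\ge c+2$ and $\mathbb P(A_j^c)\le\varepsilon/[2(k-1)]$. The theorem follows from (5) and (9). ∎

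**Remark 2.** Replication times enter the argument only through (2) and the finiteness of the stage times. The theorem therefore remains true if an adversary who sees all the outputs decides, subject to (2), which replications are complete at each stage.

**Remark 3.** The noise distributions cannot be allowed to vary arbitrarily with $\delta$, even if the variances stay fixed. Take $k=2$, $m=1$, $\sigma_2=0$, and $\mu_1-\mu_2=\delta$. Let $\xi_{1l}$ equal $-2\delta$ with probability $1/(1+4\delta^2)$ and $1/(2\delta)$ otherwise, so that it has mean zero and variance one. With probability $(1+4\delta^2)^{-n_0}$, the first $n_0$ observations of alternative 1 all equal $\mu_2-\delta$, and (1) eliminates it at stage $n_0$. This probability tends to one when $\delta^2n_0\to0$. The same example shows that $n^*$ must depend on the noise distributions.

## 4. Conclusions and Future Work

We have proved the asymptotic validity of the APS procedure by comparing it, path by path, with a Gaussian walk of slightly smaller drift. The comparison is one-sided, so no limit has to be identified for the studentized process or for its exit time. For fixed $k$, $m$, and noise distributions of finite variance, it gives a guarantee that is uniform in $\delta$ as $n_0$ grows.

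Two questions remain. First, the proof gives no numerical value for $n^*$. Under higher moment assumptions, explicit bounds on the block length $b$ and on $\mathbb P(A_j^c)$ would turn (9) into a finite-sample guarantee. Second, we have kept $k$ and $m$ fixed, and it would be useful to know how fast they may grow with $n_0$.
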